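# A short convergence proof of a prediction-correction proximal method for monotone variational inequalities with linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ma, Li, Wang, Li and Pan introduced a prediction-correction method for variational inequalities in $\Re^n$ with a continuous monotone mapping and linear constraints $Ax=b$. They proved that, if a primal-dual solution exists, the method converges for all proximal parameters $r,s>0$ with $rs>\frac14\|A^TA\|$ and all relaxation factors $\gamma\in(0,2)$. We give a short, self-contained proof of this theorem over the same parameter range. The proof expresses the iteration through the residual of the predictor. The unrelaxed step is then a fixed symmetric matrix applied to the residual, and it differs from the prediction step by a vector orthogonal to the residual. Expanding one square gives the contraction inequality. The same identity shows that the method is a relaxed proximal point algorithm for a transformed monotone operator, and that the constant $\frac14$ cannot be lowered in general.

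**Keywords:** variational inequalities; linear constraints; prediction-correction methods; proximal point algorithm; contraction

**Mathematics Subject Classification:** 65K10, 65K15, 47H05

## 1. Introduction

Consider a continuous monotone mapping $f:\Re^n\to\Re^n$, a nonempty closed convex set $\mathcal X\subset\Re^n$, a matrix $A\in\Re^{m\times n}$ and a vector $b\in\Re^m$. The associated variational inequality (VI) with linear constraints asks for a point $x^*\in\mathcal D$ with

$$\langle x-x^*,f(x^*)\rangle\ge0,\quad\forall x\in\mathcal D:=\{x\in\mathcal X\mid Ax=b\}.\tag{1.1}$$

This model includes linearly constrained smooth convex programs and many equilibrium problems; see [1].

Ma, Li, Wang, Li and Pan [2], extending [3], proposed a prediction-correction method (PCM) for (1.1). An iteration takes a proximal step in $x$ with step size $1/r$, a multiplier step with step size $1/s$, and an explicit linear correction with relaxation factor $\gamma\in(0,2)$. Their main result [2, Theorem 2] is that PCM converges when a primal-dual solution exists and $rs>\frac14\|A^TA\|$. This allows a product of step sizes four times as large as the classical condition $rs>\|A^TA\|$ does.

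We know of two earlier routes to this result. The first is the contraction framework of He [4], which [2] follows. It uses a prediction matrix $Q$, a correction matrix $M$, a norm matrix $H=QM^{-1}$ and a fourth matrix $G$ that measures the progress of a step. One shows that $H$ and $G$ are positive definite and derives the contraction from a four-point identity. The most concise version we know is that of He and Yuan [5, Theorem 2.1], written for convex programs. It is the closest earlier work, since the correction of PCM belongs to a family constructed in [5, Section 3.3]. The second route is through the general splitting schemes of Latafat and Patrinos [6] and Giselsson [7], where the correction is a relaxed projection onto a separating half-space. To apply them to PCM, one must first find the metric and compute the length of the projection step.

In this paper, we describe an iteration by the residual $w^k$ of the predictor $\tilde u^k$, rather than by the difference $u^k-\tilde u^k$ between the iterate and the predictor. The correction formulas then read

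$$\frac1\gamma(u^k-u^{k+1})=(u^k-\tilde u^k)+(\text{a vector orthogonal to }w^k)=Sw^k,$$

with a symmetric matrix $S$ that can be read off directly. This one matrix determines the step, the norm and the amount of decrease. No product or inverse of block matrices has to be computed, and neither a four-point identity nor a general convergence theorem is needed.

The remaining ingredients are classical. Expanding a squared distance along a residual is the usual estimate for proximal and projection methods [8–10]; see [11] for a recent treatment with symmetric preconditioners. The final limit argument is the standard one for Fejér monotone sequences [12, Chapter 5]. Both are written out in full below. Our contribution is the short reduction of PCM to these two steps. The convergence theorem and the contraction inequality themselves are due to [2].

Section 2 fixes the setting and Section 3 recalls the method. Section 4 contains the whole proof. Section 5 records three consequences of the argument, and Section 6 concludes.

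## 2. Preliminaries

### 2.1. The primal-dual VI

Introduce a multiplier $\lambda\in\Re^m$ and write

$$\Omega=\mathcal X\times\Re^m,\qquad u=\begin{pmatrix}x\\ \lambda\end{pmatrix},\qquad F(u)=\begin{pmatrix}f(x)-A^T\lambda\\ Ax-b\end{pmatrix}.$$

The problem VI$(\Omega,F)$ is to find $u^*\in\Omega$ with

$$\langle u-u^*,F(u^*)\rangle\ge0,\quad\forall u\in\Omega.\tag{2.1}$$

We write $\Omega^*$ for its solution set. If $(x^*,\lambda^*)\in\Omega^*$, then $Ax^*=b$ and $x^*$ solves (1.1).

### 2.2. Assumptions

As in [2], we assume the following.

**(A1)** $\mathcal X$ is nonempty, closed and convex.

**(A2)** $f$ is continuous, and $\langle x-x',f(x)-f(x')\rangle\ge0$ for all $x,x'\in\mathcal X$.

**(A3)** $\Omega^*\neq\emptyset$.

### 2.3. Properties

The mapping $F$ is continuous. It is also monotone on $\Omega$, because the terms containing $A$ cancel:

$$\langle u-u',F(u)-F(u')\rangle=\langle x-x',f(x)-f(x')\rangle\ge0,\quad\forall u,u'\in\Omega.\tag{2.2}$$

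The Euclidean projection $z=P_{\mathcal X}[y]$ of a point $y$ onto $\mathcal X$ is characterized by

$$z\in\mathcal X,\qquad\langle x-z,z-y\rangle\ge0,\quad\forall x\in\mathcal X.\tag{2.3}$$

For a symmetric positive definite matrix $B$, we write $\|v\|_B^2=\langle v,Bv\rangle$. The norm of a matrix is its spectral norm.

## 3. The prediction-correction method

We state the method without its stopping test, since the convergence theorem concerns the infinite sequence.

**Algorithm 1 (PCM [2]).**

**Step 0: Initialization.** Fix $u^0\in\Re^{n+m}$, $\gamma\in(0,2)$ and $r,s>0$ with

$$rs>\tfrac14\|A^TA\|.\tag{3.1}$$

For $k=0,1,2,\dots$, perform Steps 1 and 2.

**Step 1: Prediction.** Determine $\tilde u^k=(\tilde x^k,\tilde\lambda^k)$ from

$$\tilde x^k=P_{\mathcal X}\Big[x^k-\frac1r\big(f(\tilde x^k)-A^T\lambda^k\big)\Big],\tag{3.2a}$$

$$\tilde\lambda^k=\lambda^k-\frac1s(A\tilde x^k-b).\tag{3.2b}$$

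**Step 2: Correction.** Set

$$x^{k+1}=x^k-\gamma(x^k-\tilde x^k)-\frac{\gamma}{2r}A^T(\lambda^k-\tilde\lambda^k),\tag{3.3a}$$

$$\lambda^{k+1}=\lambda^k+\frac{\gamma}{2s}A(x^k-\tilde x^k)-\gamma\Big(I-\frac1{2rs}AA^T\Big)(\lambda^k-\tilde\lambda^k).\tag{3.3b}$$

**Remark 1.** The method is well defined. By (2.3), equation (3.2a) is the VI on $\mathcal X$ for the mapping $x\mapsto f(x)-A^T\lambda^k+r(x-x^k)$. A VI with a continuous, strongly monotone mapping on a nonempty closed convex set has exactly one solution [1, Theorem 2.3.3].

## 4. Convergence properties

Define the residual $w^k$ and the symmetric matrix $S$ by

$$w^k=\begin{pmatrix}p^k\\ q^k\end{pmatrix}:=\begin{pmatrix}r(x^k-\tilde x^k)+A^T(\lambda^k-\tilde\lambda^k)\\ s(\lambda^k-\tilde\lambda^k)\end{pmatrix},\qquad S:=\frac1{rs}\begin{pmatrix}sI&-\frac12A^T\\ -\frac12A&rI\end{pmatrix}.\tag{4.1}$$

Under (3.1), $S$ is positive definite. Indeed, $\|Ap\|^2<4rs\|p\|^2$ for $p\ne0$, so every $w=(p,q)\neq0$ satisfies

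$$rs\langle w,Sw\rangle=r\Big\|q-\frac1{2r}Ap\Big\|^2+\Big(s\|p\|^2-\frac1{4r}\|Ap\|^2\Big)>0.$$

Our only lemma rewrites the two steps of PCM in terms of $w^k$.

**Lemma 1.** *For any $r,s,\gamma>0$, the points given by (3.2) and (3.3) satisfy*

$$\tilde u^k\in\Omega,\qquad\langle u-\tilde u^k,F(\tilde u^k)-w^k\rangle\ge0,\quad\forall u\in\Omega,\tag{4.2}$$

*and*

$$\frac1\gamma(u^k-u^{k+1})=(u^k-\tilde u^k)+\frac1{2rs}\begin{pmatrix}A^Tq^k\\ -Ap^k\end{pmatrix}=Sw^k.\tag{4.3}$$

*Proof.* The first block of $F(\tilde u^k)-w^k$ is $f(\tilde x^k)-A^T\lambda^k-r(x^k-\tilde x^k)$, and the second block vanishes by (3.2b). Hence (4.2) is (2.3) applied to (3.2a) and multiplied by $r$.

The first equality in (4.3) restates (3.3), because

$$\frac{A^Tq^k}{2rs}=\frac1{2r}A^T(\lambda^k-\tilde\lambda^k),\qquad\frac{Ap^k}{2rs}=\frac1{2s}A(x^k-\tilde x^k)+\frac1{2rs}AA^T(\lambda^k-\tilde\lambda^k).$$

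For the second equality, substitute $x^k-\tilde x^k=\frac1rp^k-\frac1{rs}A^Tq^k$ and $\lambda^k-\tilde\lambda^k=\frac1sq^k$. □

The contraction property now follows from the fact that $(A^Tq^k,-Ap^k)$ is orthogonal to $w^k=(p^k,q^k)$.

**Theorem 1.** *Assume (A1)–(A3), and let $r,s>0$, $rs>\frac14\|A^TA\|$ and $\gamma\in(0,2)$. For every $u^*\in\Omega^*$, the iterates of PCM satisfy*

$$\|u^{k+1}-u^*\|_{S^{-1}}^2\le\|u^k-u^*\|_{S^{-1}}^2-\gamma(2-\gamma)\|w^k\|_S^2.\tag{4.4}$$

*Proof.* Using (4.2) with $u=u^*$, then (2.2), then (2.1), we get

$$\langle\tilde u^k-u^*,w^k\rangle\ge\langle\tilde u^k-u^*,F(\tilde u^k)\rangle\ge\langle\tilde u^k-u^*,F(u^*)\rangle\ge0.$$

The inner product of (4.3) with $w^k$ gives $\langle u^k-\tilde u^k,w^k\rangle=\|w^k\|_S^2$, by the orthogonality just noted. Adding the two relations yields $\langle u^k-u^*,w^k\rangle\ge\|w^k\|_S^2$. Since $u^{k+1}=u^k-\gamma Sw^k$,

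$$\|u^{k+1}-u^*\|_{S^{-1}}^2-\|u^k-u^*\|_{S^{-1}}^2=-2\gamma\langle u^k-u^*,w^k\rangle+\gamma^2\|w^k\|_S^2\le-\gamma(2-\gamma)\|w^k\|_S^2.\qquad\square$$

We can now prove the main theorem of [2].

**Theorem 2.** *Assume (A1)–(A3), and let $r,s>0$, $rs>\frac14\|A^TA\|$ and $\gamma\in(0,2)$. From any starting point, the iterates $u^k$ of PCM converge to a solution of VI$(\Omega,F)$.*

*Proof.* By (A3) and (4.4), the sequence $\{u^k\}$ is bounded and $\sum_k\|w^k\|_S^2<\infty$. Thus $w^k\to0$, and (4.3) gives $u^k-\tilde u^k\to0$.

Choose a convergent subsequence $u^{k_j}\to u^\infty$. Then $\tilde u^{k_j}\to u^\infty$ as well. Since $\Omega$ is closed and $F$ is continuous, passing to the limit in (4.2) shows that $u^\infty\in\Omega^*$.

By (4.4) with $u^*=u^\infty$, the sequence $\|u^k-u^\infty\|_{S^{-1}}$ is nonincreasing. It tends to zero along $\{k_j\}$, so $u^k\to u^\infty$. □

**Remark 2.** Inequality (4.4) is exactly the estimate of [2, Theorem 1]. The matrix $H$ there equals $S^{-1}$ by [2, (4.14)]. For the matrix $G$ of [2, (4.19)], we have $\|u^k-\tilde u^k\|_G^2=\gamma(2-\gamma)\langle u^k-\tilde u^k,w^k\rangle=\gamma(2-\gamma)\|w^k\|_S^2$.

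**Remark 3.** In the notation of [2], $w^k=Q(u^k-\tilde u^k)$ and $S$ is the symmetric part of $Q^{-1}$. Identity (4.3) therefore corresponds to the correction matrix $Q^{-T}D$ of [5, Section 3.3], with $D=\frac\gamma2(Q^T+Q)$. When the iteration is written in the variable $u^k-\tilde u^k$, the step, the norm and the decrease involve the three matrices $Q^{-T}D$, $QD^{-1}Q^T$ and $Q^T+Q-D$, and the proof has to relate them. In the variable $w^k$ they become, up to scalar factors, $S$, $S^{-1}$ and $S$. That part of the proof then disappears.

## 5. Consequences and examples

Nothing in this section is needed for Theorem 2.

### 5.1. PCM as a proximal point algorithm

Let $T=F+N_\Omega$, where $N_\Omega$ is the normal cone operator of $\Omega$. This operator is monotone and its zero set is $\Omega^*$. Relation (4.2) says that $w^k\in T(\tilde u^k)$. For $w=(p,q)$, put $Kw=\frac1{2rs}(A^Tq,-Ap)$, and define an operator $\widehat T$ by

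$$\operatorname{graph}\widehat T=\{(v-Kw,\,w)\mid w\in T(v)\}.$$

**Proposition 1.** *Under the hypotheses of Theorem 2, $\widehat T$ is monotone with zero set $\Omega^*$, and PCM is the relaxed proximal point iteration*

$$0\in\widehat T(\hat u^k)+S^{-1}(\hat u^k-u^k),\qquad u^{k+1}=u^k-\gamma(u^k-\hat u^k).\tag{5.1}$$

*Proof.* Since $K$ is skew-symmetric, the map $(v,w)\mapsto(v-Kw,w)$ preserves all products $\langle v-v',w-w'\rangle$. It also leaves $w$ unchanged and fixes each pair $(v,0)$. Hence $\widehat T$ is monotone and has the same zeros as $T$.

Put $\hat u^k=u^k-Sw^k$. By (4.3), $\hat u^k=\tilde u^k-Kw^k$, so $w^k\in\widehat T(\hat u^k)$ and (5.1) holds. The inclusion in (5.1) has no other solution, because $\widehat T+S^{-1}$ is strongly monotone. □

The idea of exposing a proximal point iteration by a linear change of a monotone graph is familiar from Spingarn's partial inverse [13] and from the analysis of Douglas–Rachford splitting in [8].

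### 5.2. Basis pursuit and matrix completion

The experiments in [2] use $f=\partial\theta$, where $\theta$ is the $\ell_1$ norm or the nuclear norm. These mappings are set-valued and so fall outside (A2), but the proof above covers them with one change.

Let $\theta:\Re^n\to\Re$ be convex. Read $f(\tilde x^k)$ in (3.2a) as some $\xi^k\in\partial\theta(\tilde x^k)$, and read $f(x^*)$ in (2.1) as some $\xi^*\in\partial\theta(x^*)$. Keep (A1), (A3) and the parameter conditions. Lemma 1 and Theorem 1 hold as before, since $\partial\theta$ is monotone.

Continuity was used only to pass to the limit in (4.2). The operator $\partial\theta$ has a closed graph and is bounded on bounded sets [14, Theorems 24.4 and 24.7]. Along a further subsequence we therefore have $\xi^{k_j}\to\xi^\infty\in\partial\theta(x^\infty)$, and the limit can again be taken. Thus Theorem 2 also holds for $f=\partial\theta$.

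### 5.3. Sharpness of the step size condition

We use the scalar test problem employed for the Chambolle–Pock method in [15]. Let $n=m=1$, $\mathcal X=\Re$, $f=0$, $b=0$ and $A=a\ne0$. Then $\Omega^*=\{0\}$.

**Proposition 2.** *For this problem, let $\gamma\in(0,2)$ and $r,s>0$ with $rs\le a^2/4$. Then there is a starting point from which the iteration (3.2)–(3.3) does not converge to the solution.*

*Proof.* Put $t=a^2/(rs)\ge4$ and $c=t(1-t/4)\le0$. By (3.2) and (4.1), $w^k=Wu^k$, where

$$W=\begin{pmatrix}a^2/s&a(t-1)\\ a&a^2/r\end{pmatrix}.$$

Direct calculation gives $\det(SW)=c$ and $\operatorname{tr}(SW)=2c$. By Lemma 1, $u^{k+1}=(I-\gamma SW)u^k$, and

$$\det(I-\gamma SW)=1-\gamma(2-\gamma)c\ge1.$$

Hence the powers of $I-\gamma SW$ do not tend to zero. So $u^k\not\to0$ for at least one of the starting points $(1,0)$ and $(0,1)$. □

## 6. Conclusions

We have reproved the convergence theorem of [2] under its original hypotheses and recovered the same contraction inequality. The proof consists of identity (4.3), the expansion of one square and a subsequence argument. It also explains the design of PCM. The unrelaxed correction moves the predictor orthogonally to its residual, in such a way that the step becomes a symmetric linear function of that residual. The condition $rs>\frac14\|A^TA\|$ makes this linear function positive definite.

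## Use of AI tools declaration

This article, including its proofs, was written by an AI system.
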